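# Minimax Regret in Buying and Selling Demand Response with a Nonlinear Demand Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aggregator pays its customers a posted price for reducing their consumption, and resells the reduction in a two-settlement energy market. It knows neither the demand curve nor the distribution of the demand shocks. For an affine curve and a bi-Lipschitz shock distribution, Khezeli and Bitar bounded the regret over $T$ days by $O(\log(T)\sqrt T)$, and asked about nonlinear curves. We weaken both hypotheses and determine the minimax regret up to a constant factor. If the curve differs from an affine function by at most $H$ in the Hölder norm of order $\beta\ge2$, then under their assumption on the shocks the minimax regret is $\Theta\big(\log T+(H^2T)^{1/(2\beta-1)}\big)$. This is $O(T^{1/3})$ for every $\beta\ge 2$, however the day-ahead price varies. We also find the exact order when the shock density may vanish at a polynomial rate. For affine curves and fluctuating day-ahead prices, we identify the optimal leading constant.

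## 1. Introduction

Residential demand response (DR) reaches wholesale electricity markets through aggregators. Each day, an aggregator chooses a price at which to *buy* demand reductions from its customers, and a forward contract through which to *sell* them. Both decisions depend on a demand model that must be learned from the customers' responses.

Khezeli and Bitar [1] formulated this problem for an affine demand curve. Their policy perturbs a least squares price at random times, and their main theorem bounds its regret by $O(\log(T)\sqrt T)$. The square root comes from the cost of learning the *slope* of the curve by averaging.

Their shocks, however, are bounded and put mass near the ends of their range. The smallest demands observed at nearby prices therefore reveal the slope far more accurately than averages do. Because this information is local, it can be used without a parametric model. The difficulty is that the day-ahead price moves the optimal DR price in an arbitrary way, so the aggregator has little control over where its data lie.

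*Contribution:* We consider demand curves within distance $H$ of an affine function in the Hölder norm of order $\beta\ge2$. The shocks must give probability at least a constant times $\ell^\nu$ to each interval of length $\ell$ in their range, where $1\le\nu<2$. The model of [1] is the case $H=0$, $\nu=1$. Theorems 1 and 2 give the following minimax orders, where $s=\beta-1$.

| | Affine curve ($H=0$) | Nonlinear curve (fixed $H>0$) |
|---|---|---|
| $\nu=1$ | $\log T$ | $T^{1/(2\beta-1)}$ |
| $1<\nu<2$ | $T^{1-1/\nu}$ | $T^{1-2s/(2\nu s+1)}$ |

The bounds match in both $T$ and $H$, with no logarithmic gap. The policy needs neither the horizon nor the range of the shocks. Theorem 3 gives the leading constant in the upper left entry when the shock density is continuous and the day-ahead price fluctuates.

*Related Work:* Square-root regret is the usual benchmark in dynamic pricing [2, 3]. Chen et al. [4] attain it for joint pricing and inventory control with nonparametric demand. The lower bounds of [2, 3] use statistically regular demand families, and do not apply to the shocks considered here. Logarithmic regret is known for other DR objectives with affine demand [5, 6]. If the day-ahead price is viewed as a context, the general theory of strongly convex contextual bandits gives the order $T^{2/3}$ for a scalar Lipschitz context [7].

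Closest in spirit is the work of Xu and Li [8], who use the edges of the noise distribution to obtain $O(\log T)$ regret in linear contextual bandits. They require a linear model and exact knowledge of the noise range. Fast estimation from extremes is itself well established. See Yi and Neykov [9] for linear models, and Jirak, Meister and Reiß [10] for local polynomials on an equispaced design. Our slope estimator is a relative of the latter, built for arbitrary designs. Sorting days into accuracy levels follows Auer [11], and determinant arguments like ours go back to Lai and Wei [12]. A logarithmic lower bound for the newsvendor problem appears in [13].

*Organization:* Section 2 states the model, and Section 3 develops the estimators. Section 4 presents the policy and the matching regret bounds. Section 5 treats the leading constant. Proofs are in the Appendix.

## 2. Model

### 2.1. Two-Settlement Market Model

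On day $t$, the aggregator observes the day-ahead (DA) price $\pi_t$ and sells a forward contract $Q_t$. Shortfalls and surpluses are settled at real-time prices. These are independent of the demand shocks, and have known means $\mu^-$ and $\mu^+$, respectively.

**Assumption 1.** The DA prices form an arbitrary deterministic sequence in $(\mu^+,\mu^-)$, revealed one day at a time.

### 2.2. Demand Response Model

The aggregator posts a DR price $p_t$ from a known compact interval, and observes the reduction
$$D_t=g(p_t)+\varepsilon_t .$$
Adding one constant to all DR and market prices leaves profit unchanged, and rescaling them rescales it. We therefore take the interval to be $[0,1]$.

**Assumption 2.** The shocks are IID with mean zero, and take values in an unknown interval $[\underline\varepsilon,\overline\varepsilon]$. Their distribution function $F$ is continuous. For constants $\nu\in[1,2)$ and $L\ge1$,
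$$|x-y|^\nu/L\le|F(x)-F(y)|\le L|x-y|\qquad\text{for all }x,y\in[\underline\varepsilon,\overline\varepsilon].$$

For a function $h$ on $[0,1]$ and $r\ge1$, let $\|h\|_r$ be the least common bound on its derivatives of orders $0,\dots,\lceil r\rceil-1$ and on the Hölder constant, with exponent $r-\lceil r\rceil+1$, of the last of these. Fix $\beta\ge2$, and set
$$s:=\beta-1,\qquad d:=\lceil\beta\rceil-1,\qquad u_t(p):=(\pi_t-p)g(p).$$

**Assumption 3.** We have $g(p)=ap+b+h(p)$, with $|a|,|b|\le B$ and $\|h\|_\beta\le H\le B$. There is a constant $\kappa>0$ such that each $u_t'$ has a zero $p_t^*\in[0,1]$ satisfying
$$u_t'(p)(p_t^*-p)\ge\kappa(p-p_t^*)^2\qquad\text{for all }p\in[0,1].$$

**Remark 1 (The Affine Model).** In [1], $h=0$ and $\nu=1$, the DA prices are positive, and $(a,b)$ lies in a known set $[\underline a,\overline a]\times[0,\overline b]$ with $\underline a>0$. Then $u_t''=-2a$, and $p_t^*=(\pi_t-b/a)/2$ lies in the known interval $[-\overline b/(2\underline a),\mu^-/2]$. After normalization, that model satisfies Assumptions 1–3 with $H=0$.

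Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\beta,\nu,B,L,\kappa,\mu^\pm$. They do not depend on $T$ or $H$. A constant $C_r$ may also depend on $r$.

### 2.3. Aggregator Profit

With $D=g(p)+\varepsilon_t$, the expected profit on day $t$ is
$$r_t(Q,p):=\pi_tQ+\mu^+\mathbb E[D-Q]^+-\mu^-\mathbb E[Q-D]^+-p\,g(p).$$
Let $\alpha_t:=(\pi_t-\mu^+)/(\mu^--\mu^+)$. The next lemma adapts [1, Lemmas 1 and 2].

**Lemma 1 (Loss Decomposition).** The profit $r_t$ is maximized at $p_t^*$ and $Q_t^*:=g(p_t^*)+F^{-1}(\alpha_t)$. Moreover,
$$r_t(Q_t^*,p_t^*)-r_t(Q,p)=u_t(p_t^*)-u_t(p)+(\mu^--\mu^+)\int_{F^{-1}(\alpha_t)}^{Q-g(p)}(F(y)-\alpha_t)\,dy. \tag{1}$$
This loss is at least $\frac\kappa2(p-p_t^*)^2$, and at most $C(p-p_t^*)^2+C\big(Q-g(p)-F^{-1}(\alpha_t)\big)^2$.

### 2.4. Policy Design and Regret

A *feasible policy* $\gamma$ chooses $(Q_t,p_t)$ from $\pi_1,\dots,\pi_t$ and $D_1,\dots,D_{t-1}$, possibly with independent randomization. Its *regret* is
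$$\Delta^\gamma(T):=\mathbb E\sum_{t=1}^T\big(r_t(Q_t^*,p_t^*)-r_t(Q_t,p_t)\big).$$
The aggregator knows $\beta$, $\nu$ and $H$, but not $g$ or $F$.

## 3. Demand Model Learning

Learning takes place at *levels* $j=0,1,\dots$. Define
$$\delta_j:=2^{-j},\qquad n_j:=\lceil\delta_j^{-2\nu}\rceil,\qquad K_j:=\big\lceil\max\{1,(H/\delta_j)^{1/s}\}\big\rceil,\qquad M:=2^{d+3}.$$
These satisfy
$$HK_j^{-s}\le\delta_j,\qquad K_j\le C/\delta_j,\qquad K_j\le K_{j+1}\le2K_j. \tag{2}$$
Level $j$ divides $[0,1]$ into *cells* $[k/K_j,(k+1)/K_j)$, for $0\le k<K_j$, with the last cell closed. In this section we fix a level and omit the index $j$.

### 3.1. Slope and Quantile Estimation

A *block* is a set of $Mn$ days, not necessarily consecutive, whose *target prices* $x_t$ lie in one cell. On the $i$th day of a block, the aggregator posts
$$p_t:=\text{the point of }[0,1]\cap\delta(i/M+\mathbb Z)\text{ nearest to }x_t. \tag{3}$$
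All ties are broken by a fixed rule. We have $|p_t-x_t|\le\delta$. Within a block, no price is posted more than $n$ times, and distinct prices differ by at least $\delta/M$.

The prices in a block may be very unevenly spread. We select groups suitable for interpolation by repeated bisection. Let $\mathcal A_0$ be the whole block. For $l=0,\dots,d$:

1. Remove from $\mathcal A_l$ the $n$ days with the lowest posted prices and the $n$ days with the highest.
2. Find the midpoint of the price gap between these two sets.
3. If at least half of the remaining days have prices at or below the midpoint, let those days be $\mathcal A_{l+1}$ and let $\mathcal G_l$ be the highest set. Otherwise, let $\mathcal A_{l+1}$ be the remaining days above the midpoint and let $\mathcal G_l$ be the lowest set.

Call $\mathcal A_{d+1}$ the *core*, and let $t_0$ be its first day. The *edge polynomial* is the polynomial $q$ of degree at most $d$ satisfying
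$$\min_{t\in\mathcal G_l}\big(D_t-q(p_t)\big)=0,\qquad l=0,\dots,d. \tag{4}$$
A completed block is summarized by a *record* $(y,S,\bar U,U(\cdot))$. Its location is $y:=x_{t_0}$, and its slope is $S:=q'(p_{t_0})$. The entries $\bar U$ and $U(\alpha)$ are the sample mean and the empirical $\alpha$-quantile of $D_t-q(p_t)+q(p_{t_0})$ over the core.

**Lemma 2 (Accuracy of a Record).** Fix any target prices for a block. The core has more than $2n$ days, and (4) has a unique solution. There is a random variable $Z\ge1$, determined by the block's targets and shocks, such that
$$|S-g'(y)|,\quad|\bar U-g(y)|,\quad\sup_{0<\alpha<1}|U(\alpha)-g(y)-F^{-1}(\alpha)|\ \le\ \delta Z,$$
and $\mathbb EZ^r\le C_r$ for every $r\ge1$.

When $\nu=1$, the squared perturbations in a block sum to at most $Mn\delta^2\le C$. Their cost is thus bounded, whatever the accuracy $\delta$.

### 3.2. Combining Records

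Let $y_1,y_2,\dots$ be the locations of the records currently available at this level. For cell $k$, define
$$z_k(y):=Ky-k,\qquad v_k(y):=(1,z_k(y),\dots,z_k(y)^{d-1})^\top,\qquad w_k(y):=(1+|z_k(y)|)^{-2\beta},$$
$$V_k:=\Lambda+\sum_iw_k(y_i)v_k(y_i)v_k(y_i)^\top,\qquad\Lambda:=K^{-2s}\operatorname{diag}(0,1,\dots,1).$$
The sum runs over the records of all cells. One record suffices to make $V_k$ positive definite.

**Definition 1 (Covered Price).** A price $x$ in cell $k$ is *covered* at this level if the cell contains a record and $v_k(x)^\top V_k^{-1}v_k(x)\le1$.

For a covered price $x$ and responses $Y_i$, the local ridge regression fit is
$$v_k(x)^\top V_k^{-1}\sum_iw_k(y_i)v_k(y_i)Y_i .$$
Let $\widehat S(x)$, $\widehat g(x)$ and $\widehat Q(x,\alpha)$ be the fits for the respective responses
$$S_i,\qquad\bar U_i+S_i(x-y_i),\qquad U_i(\alpha)+S_i(x-y_i).$$

**Lemma 3 (Accuracy at Covered Prices).** Let $x$ be a covered price in cell $k$, and let $Z_i$ be the variable of Lemma 2 for record $i$. As estimates of $g'(x)$, $g(x)$ and $g(x)+F^{-1}(\alpha)$, the three fits have squared errors at most
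$$C\delta^2\Big(1+\sum_i\frac{Z_i^2}{(1+|z_k(y_i)|)^2}\Big).$$

This bound holds on every sample path, so it applies to prices chosen from the data.

## 4. Learning to Buy and Sell with Minimax Regret

### 4.1. Multilevel Perturbed Policy (MPP)

On day $t$, let $j(x)$ be the lowest level at which $x$ is not covered. Compute the fits at $x$ from level $j(x)-1$, or set them to zero if $j(x)=0$. The policy then takes three steps.

1. Consider the grid $\{0,1/t,\dots,1\}$. Label $0$ positive and $1$ negative. Label each other point $x$ positive if $(\pi_t-x)\widehat S(x)-\widehat g(x)\ge0$, and negative otherwise. Take adjacent points $x^-<x^+$ with $x^-$ positive and $x^+$ negative.
2. Let the target $x_t$ be whichever of $x^\pm$ has the smaller value of $j(\cdot)$, and set $j_t:=j(x_t)$. Add day $t$ to the unfinished block of the level-$j_t$ cell containing $x_t$, opening one if there is none.
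3. Post the price (3), and offer the contract $Q_t:=\widehat Q(x_t,\alpha_t)$.

When a block is complete, its record is added to its level. The demands in an unfinished block are never used.

A single cell may need many records, because its targets can drift outward from a tight cluster. Records in other cells limit this effect, and the average cell needs only boundedly many.

**Lemma 4 (Number of Records).** Let $m_{j,k}$ be the number of records that the MPP has created in cell $k$ of level $j$ by any given day. On every sample path, $\sum_km_{j,k}^r\le C_rK_j$ for all $j\ge0$ and $r\ge1$.

### 4.2. A Bound on Regret

Define
$$\mathcal R(T):=\sum_{t=1}^Tt^{-1/\nu}+T\left(\frac H{T^{s}}\right)^{2/(2\nu s+1)} .$$

**Theorem 1 (Upper Bound).** Under Assumptions 1–3, the MPP satisfies $\Delta^\gamma(T)\le C\,\mathcal R(T)$ for all $T\ge1$. In particular, for $\nu=1$ and $T\ge2$,
$$\Delta^\gamma(T)\le C\Big(\log T+(H^2T)^{1/(2\beta-1)}\Big).$$

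Level $j$ receives at most $Cn_jK_j$ days, and a typical such day costs about $\delta_j^2$. The levels that matter are those with $n_jK_j\lesssim T$. The first term of $\mathcal R(T)$ is the cost of one cell per level. The second is the cost of the further cells that nonlinearity requires.

### 4.3. A Matching Lower Bound

A lower bound requires a model class that is not trivially small. Call the constants *nondegenerate* if $L\ge8$ and there is an affine curve $g_0(p)=a_0p+b_0$, with $\kappa/2<a_0<B$ and $|b_0|<B$, whose optimal DR price lies in $(0,1)$ for some DA price in $(\mu^+,\mu^-)$.

**Theorem 2 (Lower Bound).** Suppose that the constants are nondegenerate. For every $T\ge C$, every $H\in[0,B]$ and every feasible policy $\gamma$, some instance satisfying Assumptions 1–3 has $\Delta^\gamma(T)\ge c\,\mathcal R(T)$. This holds even if all DA prices are announced in advance.

The minimax regret is therefore $\Theta(\mathcal R(T))$.

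## 5. The Leading Constant for Affine Demand

Return to the model of Remark 1, in its original units and with unrestricted prices. Suppose that $F$ has variance $\sigma^2$ and a density $f$ that is continuous on $[\underline\varepsilon,\overline\varepsilon]$. Define
$$\Gamma_t:=\frac{\sigma^2}{4a}+\frac{(\mu^--\mu^+)\,\alpha_t(1-\alpha_t)}{2f(F^{-1}(\alpha_t))},\qquad\Gamma(T):=\sum_{t=1}^T\frac{\Gamma_t}t.$$
Let $\mathcal N_\eta$ be the set of models obtained by replacing $f$ with a continuous density on the same interval, within $\eta$ of $f$ in the supremum norm. Any change in the mean of the shocks is absorbed into the intercept.

The *minimum-range policy* acts arbitrarily on day one. On day $t\ge2$, it uses the first $\tau$ observations, where $\tau$ is the largest perfect square below $t$. It chooses $\widehat a\in[\underline a,\overline a]$ to minimize the range of the residuals $D_i-\widehat ap_i$, and lets $\widehat b$ be their mean projected onto $[0,\overline b]$. It then sets
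$$p_t=\tfrac12\big(\pi_t-\widehat b/\widehat a\big),\qquad Q_t=\widehat ap_t+\text{the empirical }\alpha_t\text{-quantile of the residuals}.$$

**Theorem 3 (Leading Constant).**

(i) If $0<b<\overline b$ and $\liminf_T\frac1T\sum_{t<T}|\pi_{t+1}-\pi_t|>0$, the minimum-range policy satisfies
$$\lim_{\eta\downarrow0}\ \limsup_{T\to\infty}\ \sup_{\mathcal N_\eta}\ \Delta^\gamma(T)/\Gamma(T)\le1.$$

(ii) For any $a>0$, $b\in\mathbb R$, $\eta>0$ and any DA prices satisfying Assumption 1,
$$\liminf_{T\to\infty}\ \inf_\gamma\ \sup_{\mathcal N_\eta}\ \Delta^\gamma(T)/\Gamma(T)\ge1.$$

The two terms of $\Gamma_t$ come from the classical efficiency bounds for a mean and a quantile. All models in $\mathcal N_\eta$ have the same slope. Hence, when the DA price fluctuates, ignorance of the slope costs nothing to first order.

## 6. Conclusion

We have determined the minimax regret of buying and selling demand response for smooth demand curves and arbitrary DA prices. Under the shock assumption of [1], it grows at most as $T^{1/3}$, and logarithmically for affine curves.

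The guarantees rely on the shock distribution being the same at all prices. Their constants grow with $L$, which can be large when many independent customers are pooled. We leave open the cost of not knowing $(\beta,\nu,H)$, and the leading constant when the DA price does not fluctuate.

## References

[1] K. Khezeli, E. Bitar, An online learning approach to buying and selling demand response, arXiv:1707.07342.

[2] J. Broder, P. Rusmevichientong, Dynamic pricing under a general parametric choice model, Operations Research 60 (2012).

[3] N. B. Keskin, A. Zeevi, Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies, Operations Research 62 (2014).

[4] B. Chen, X. Chao, H.-S. Ahn, Coordinating pricing and inventory replenishment with nonparametric demand learning, Operations Research 67 (2019).

[5] L. Jia, L. Tong, Q. Zhao, An online learning approach to dynamic pricing for demand response, arXiv:1404.1325.

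[6] P. Li, H. Wang, B. Zhang, A distributed online pricing strategy for demand response programs, arXiv:1702.05551.

[7] A. Akhavan, K. Lounici, M. Pontil, A. B. Tsybakov, A conversion theorem and minimax optimality for continuum contextual bandits, arXiv:2406.05714.

[8] H. Xu, Y. Li, Set membership estimation for stochastic linear contextual bandits, arXiv:2606.20022.

[9] Y. Yi, M. Neykov, Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise, Bernoulli 30 (2024).

[10] M. Jirak, A. Meister, M. Reiß, Adaptive function estimation in nonparametric regression with one-sided errors, Annals of Statistics 42 (2014).

[11] P. Auer, Using confidence bounds for exploitation-exploration trade-offs, Journal of Machine Learning Research 3 (2002).

[12] T. L. Lai, C. Z. Wei, Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems, Annals of Statistics 10 (1982).

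[13] O. Besbes, A. Muharremoglu, On implications of demand censoring in the newsvendor problem, Management Science 59 (2013).

[14] P. Massart, The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, Annals of Probability 18 (1990).

[15] A. B. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.

[16] T. S. Jayram, Hellinger strikes back: A note on the multi-party information complexity of AND, APPROX-RANDOM, 2009.

[17] R. D. Gill, B. Y. Levit, Applications of the van Trees inequality: A Bayesian Cramér–Rao bound, Bernoulli 1 (1995).

## Appendix A. Notation

| Notation | Definition |
|---|---|
| $x_t,\ p_t,\ Q_t$ | Target price, posted price and contract |
| $\beta,\ H$ | Smoothness and size of the nonlinear part of $g$ |
| $s,\ d$ | $\beta-1$ and $\lceil\beta\rceil-1$ |
| $\nu,\ L$ | Parameters of the shock distribution |
| $\delta_j,\ K_j,\ Mn_j$ | Accuracy, number of cells and block size at level $j$ |
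| $m_{j,k}$ | Number of records in cell $k$ of level $j$ |
| $Z_i$ | Normalized error of record $i$ |

## Appendix B. Proof of Lemma 1

Write $r_t(Q,p)=u_t(p)+\psi_t(Q-g(p))$, where
$$\psi_t(y):=\pi_ty+\mu^+\mathbb E[\varepsilon_t-y]^+-\mu^-\mathbb E[y-\varepsilon_t]^+ .$$
Then $\psi_t'(y)=(\mu^--\mu^+)(\alpha_t-F(y))$, which gives (1). The integral in (1) lies between $0$ and $\frac L2(Q-g(p)-F^{-1}(\alpha_t))^2$.

Integrating the inequality of Assumption 3 gives $u_t(p_t^*)-u_t(p)\ge\frac\kappa2(p-p_t^*)^2$. The same difference is at most $C(p-p_t^*)^2$, because $u_t'$ is $C$-Lipschitz and vanishes at $p_t^*$. ∎

## Appendix C. Proof of Lemma 2

For a set of days $\mathcal A$, let $[\mathcal A]$ be the smallest interval containing its posted prices.

*Geometry.* The construction gives $|\mathcal A_{l+1}|+2n\ge(|\mathcal A_l|+2n)/2$. Since $M=2^{d+3}$, we have $|\mathcal A_l|>2n$ for all $l\le d+1$. Each $[\mathcal A_l]$ therefore has length at least $\delta/M$.

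By the midpoint rule, the distance from $[\mathcal G_l]$ to $[\mathcal A_{l+1}]$ is at least the length of $[\mathcal A_{l+1}]$. The latter interval contains the prices of the core and of all later groups. Take any $\xi_l\in[\mathcal G_l]$ and $x\in[\mathcal A_{d+1}]$. For $i<l$, we get $|\xi_i-\xi_l|\ge\max\{\delta/M,|x-\xi_l|\}$. By the triangle inequality,
$$|\xi_i-\xi_l|\ge\delta/M\quad\text{and}\quad|x-\xi_i|\le2|\xi_i-\xi_l|\qquad\text{for all }i\ne l. \tag{5}$$

*Existence and uniqueness.* For any numbers $c_t$ and any continuous function $e$, there is a point $\xi_l\in[\mathcal G_l]$ with
$$\min_{t\in\mathcal G_l}(c_t+e(p_t))-\min_{t\in\mathcal G_l}c_t=e(\xi_l). \tag{6}$$
Indeed, the left side lies between the extreme values of $e$ on $[\mathcal G_l]$.

Let $\mathcal T(q)\in\mathbb R^{d+1}$ be the vector of left sides in (4). By (6), $\mathcal T(q)-\mathcal T(\tilde q)$ lists the values of $\tilde q-q$ at $d+1$ points of $[0,1]$ separated by at least $\delta/M$. By Lagrange interpolation, its norm is at least a fixed positive multiple of the coefficient norm of $\tilde q-q$. Thus $\mathcal T$ is a continuous injection of $\mathbb R^{d+1}$ into itself with closed image. The image is also open, by invariance of domain. Hence $\mathcal T$ is a bijection.

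*Slope.* Let $\zeta_l:=\min_{t\in\mathcal G_l}\varepsilon_t-\underline\varepsilon$ and $\zeta:=\max_l\zeta_l$. Applying (6) with $c_t=\varepsilon_t$ and $e=g-q$ gives points $\xi_l\in[\mathcal G_l]$ with
$$q(\xi_l)=g(\xi_l)+\underline\varepsilon+\zeta_l .$$
Let $\mathcal L_l$ be the Lagrange basis for these points, and let $\rho_l:=\min_{i\ne l}|\xi_i-\xi_l|$. For $x\in[\mathcal A_{d+1}]$, (5) gives $|x-\xi_l|\le2\rho_l$ and
$$|\mathcal L_l'(x)|=\Big|\sum_{i\ne l}\frac1{\xi_l-\xi_i}\prod_{i'\ne i,l}\frac{x-\xi_{i'}}{\xi_l-\xi_{i'}}\Big|\le\frac{d\,2^{d-1}}{\rho_l}.$$
Interpolation reproduces the degree-$d$ Taylor polynomial of $g+\underline\varepsilon$ at $x$, whose remainder at $\xi_l$ is at most $H|\xi_l-x|^\beta$. All prices in the block lie in an interval of length $1/K+2\delta$. Using (2) and $s\ge1$,
$$|q'(x)-g'(x)|\le C\sum_l\frac{H|\xi_l-x|^\beta+\zeta_l}{\rho_l}\le CH\Big(\frac1K+2\delta\Big)^s+\frac{C\zeta}\delta\le C\delta\Big(1+\frac\zeta{\delta^2}\Big). \tag{7}$$
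The groups depend only on the targets. Hence Assumption 2 gives
$$\mathbb P\{\zeta_l>\delta^2z\}\le\exp(-n\delta^{2\nu}z^\nu/L)\le\exp(-z^\nu/L),$$
so all moments of $\zeta/\delta^2$ are bounded.

*Mean and quantiles.* Integrate (7) along $[\mathcal A_{d+1}]$, which has length at most one. For each core day, $D_t-q(p_t)+q(p_{t_0})$ then differs from $g(p_{t_0})+\varepsilon_t$ by at most the right side of (7). The same bound holds for the corresponding means and order statistics.

Let $\bar e$ and $\widehat F$ be the mean and the empirical distribution function of the core shocks. Note that $\overline\varepsilon-\underline\varepsilon\le L$ and $n^{-1/2}\le\delta^\nu\le\delta$. Hoeffding's inequality bounds all moments of $|\bar e|/\delta$. The Dvoretzky–Kiefer–Wolfowitz inequality [14] gives $\mathbb P\{\|\widehat F-F\|_\infty>z\}\le2e^{-2nz^2}$, which bounds all moments of $\|\widehat F-F\|_\infty/\delta^\nu$.

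Since $F$ is continuous, $|F(\widehat F^{-1}(\alpha))-\alpha|\le\|\widehat F-F\|_\infty$. By Assumption 2,
$$|\widehat F^{-1}(\alpha)-F^{-1}(\alpha)|\le\big(L\|\widehat F-F\|_\infty\big)^{1/\nu}.$$
Finally, replacing $p_{t_0}$ with $y$ changes $g$ and $g'$ by at most $C\delta$. The lemma follows with
$$Z:=C\big(1+\zeta/\delta^2+|\bar e|/\delta+\|\widehat F-F\|_\infty^{1/\nu}/\delta\big).\qquad∎$$

## Appendix D. Proof of Lemma 3

In the three cases, let $\phi(y)$ be, respectively,
$$g'(y),\qquad g(y)+g'(y)(x-y),\qquad g(y)+g'(y)(x-y)+F^{-1}(\alpha).$$
Then $\phi(x)$ is the quantity being estimated, and $|Y_i-\phi(y_i)|\le2\delta Z_i$. The affine part of $g$ contributes only a constant to $\phi$. Thus $\phi$ is a constant plus a function of $\|\cdot\|_s$-norm at most $CH$.

Write the Taylor polynomial of $\phi$ of degree $d-1$ at $k/K$ as $\theta^\top v_k(y)$. Its nonconstant coefficients are at most $CH$ in absolute value. By (2),
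$$\theta^\top\Lambda\theta\le C\delta^2,\qquad|\phi(y)-\theta^\top v_k(y)|\le C\delta|z_k(y)|^s .$$
The fit equals $\widehat\theta^\top v_k(x)$, where $\widehat\theta$ minimizes the nonnegative quadratic
$$J(\vartheta):=\vartheta^\top\Lambda\vartheta+\sum_iw_k(y_i)\big(Y_i-\vartheta^\top v_k(y_i)\big)^2 .$$
Because $x$ is covered, the Cauchy–Schwarz inequality gives
$$\big((\widehat\theta-\theta)^\top v_k(x)\big)^2\le(\widehat\theta-\theta)^\top V_k(\widehat\theta-\theta)=J(\theta)-J(\widehat\theta)\le J(\theta).$$
Since $Z_i\ge1$ and $2s-2\beta=-2$, the value $J(\theta)$ obeys the claimed bound. The Taylor remainder at $x$ adds at most $C\delta$ to the error. ∎

## Appendix E. Proof of Lemma 4

Fix a level, and call a cell *occupied* once it contains a record. Consider a cell $k$ with $m\ge1$ records, located at $y_1,\dots,y_m$ in order of creation. Let $V^{(1)}$ be the matrix $V_k$ just after the first of these is created, and let $\lambda$ be its smallest eigenvalue. For $l\ge2$, set
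$$V^{(l)}:=V^{(l-1)}+w_k(y_l)v_k(y_l)v_k(y_l)^\top .$$

The point $y_l$ was an uncovered target on some day of the cell's $l$th block. On that day, the cell was occupied and $V_k\succeq V^{(l-1)}$. Hence $v_k(y_l)^\top(V^{(l-1)})^{-1}v_k(y_l)>1$. Within the cell, $4^{-\beta}\le w_k\le1$ and $\|v_k\|^2\le d$. The matrix determinant lemma now yields
$$(1+4^{-\beta})^{m-1}\le\frac{\det V^{(m)}}{\det V^{(1)}}\le\Big(1+\frac{md}\lambda\Big)^d .$$
It follows that $m\le C(1+\log(1+1/\lambda))$.

To bound $\lambda$, consider the moment just after cell $k$ becomes occupied. Let $\rho_k$ be the least integer $\rho\in[1,K-1]$ for which at least $2d$ cells $k'$ with $|k'-k|\le\rho$ are occupied. If there is none, set $\rho_k:=K$.

- Suppose that $\rho_k<K$. Among these cells, $d$ have indices of equal parity. They supply $d$ records whose $z_k$-values are at least one apart, and at most $\rho_k+1$ in absolute value. By Lagrange interpolation, $\|\vartheta\|^2\le C\rho_k^{2d-2}\sum(\vartheta^\top v_k)^2$ for every $\vartheta$, where the sum is over these records. Their weights are at least $c\rho_k^{-2\beta}$. Thus $\lambda\ge c\rho_k^{-4\beta}$.
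- Suppose that $\rho_k=K$. Then $\vartheta^\top V^{(1)}\vartheta\ge\vartheta^\top\Lambda\vartheta+4^{-\beta}(\vartheta^\top v_k(y_1))^2\ge cK^{-2s}\|\vartheta\|^2$.

In both cases, $m\le C(1+\log\rho_k)$.

Now fix an integer $1\le\rho<K$. Among any $\rho$ consecutive cells, only the first $2d-1$ to become occupied can have $\rho_k>\rho$. At most $4dK/\rho$ occupied cells therefore have $\rho_k>\rho$. Grouping the cells by dyadic ranges of $\rho_k$ gives
$$\sum_km_{j,k}^r\le C_r\sum_{i\ge0}(1+i)^r2^{-i}K\le C_rK.\qquad∎$$

## Appendix F. Proof of Theorem 1

All records and counts below are taken at the end of day $T$.

*Step 1: Moments of the record errors.* Label each potential block by its level, its cell and its rank within that cell. Give each label its own independent array of IID shocks, to be used in order. The block that a day joins is determined by the past, so this construction preserves the law of the process.

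The policy does not read a block's demands until the block is complete. The block's targets, and the event that it is complete by day $T$, are therefore functions of the other arrays. Conditioning on those arrays, and applying Lemmas 2 and 4, gives
$$\mathbb E\sum_{i\text{ at level }j}Z_i^{24}\le C\,\mathbb E\sum_km_{j,k}\le CK_j .$$

Let $X_{j,k}$ be the sum of $Z_i^2$ over the records in cell $(j,k)$. With sums taken over that cell,
$$X_{j,k}^6\le m_{j,k}^5\sum_iZ_i^{12}\le m_{j,k}^{11}+\sum_iZ_i^{24}.$$
Lemma 4 then gives $\mathbb E\sum_kX_{j,k}^6\le CK_j$. Define
$$\Psi_{j,k}:=1+\sum_{k'}\frac{X_{j,k'}}{(1+|k-k'|)^2}.$$
The kernel is summable, so Young's convolution inequality gives $\mathbb E\sum_k\Psi_{j,k}^6\le CK_j$.

For $y$ in cell $k'$, we have $1+|z_k(y)|\ge(1+|k-k'|)/2$. By Lemma 3, every fit made in cell $(j,k)$ up to day $T$ has squared error at most $C\delta_j^2\Psi_{j,k}$. The default fits of zero have bounded error. We include them by adding a level $-1$, with $K_{-1}=1$, $\delta_{-1}=2$ and $\Psi_{-1,0}=1$.

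*Step 2: The loss on one day.* Let $e_t$ be the largest error of the three fits at $x^-$ and $x^+$ on day $t$. If $p_t^*<x^-$, then $x^-$ is an interior grid point with a positive label. Its estimate of $u_t'(x^-)$ is nonnegative, whereas $u_t'(x^-)\le-\kappa(x^--p_t^*)$. Hence $x^--p_t^*\le Ce_t$. The case $p_t^*>x^+$ is symmetric, so in all cases
$$|x_t-p_t^*|\le1/t+Ce_t .$$

If $j_t\ge1$, a block at level $j_t-1$ is already complete, so $t>Mn_{j_t-1}\ge2^{j_t}$. Thus $1/t\le\delta_{j_t}$, which also holds when $j_t=0$. In addition,
$$|p_t-x_t|\le\delta_{j_t},\qquad|Q_t-g(p_t)-F^{-1}(\alpha_t)|\le e_t+C\delta_{j_t}.$$
By Lemma 1, the loss on day $t$ is at most $C(\delta_{j_t}^2+e_t^2)$.

Let $\Phi_{j,k}\ge1$ be the supremum of $4^{j-i}\Psi_{i,k'}$ over all levels $i\ge j-1$ and all cells $(i,k')$ within distance $\delta_j$ of cell $(j,k)$. Both points $x^\pm$ use levels at least $j_t-1$, and lie within $\delta_{j_t}$ of $x_t$. A day assigned to cell $(j,k)$ therefore loses at most $C\delta_j^2\Phi_{j,k}$.

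By (2), each cell of level $i\ge j-1$ lies within $\delta_j$ of at most $C$ cells of level $j$. Consequently,
$$\mathbb E\sum_k\Phi_{j,k}^6\le C\sum_{i\ge j-1}4^{6(j-i)}K_i\le CK_j .$$

*Step 3: Summation.* Let $N_{j,k}$ be the number of days assigned to cell $(j,k)$, and let $W_j:=n_jK_j$. Since $N_{j,k}\le Mn_j(m_{j,k}+1)$, Lemma 4 gives $\sum_kN_{j,k}\le\min\{T,CW_j\}$ and
$$\mathbb E\sum_kN_{j,k}\Phi_{j,k}^3\le Mn_j\,\mathbb E\sum_k\big((m_{j,k}+1)^2+\Phi_{j,k}^6\big)\le CW_j .$$
Hölder's inequality, with exponents $3/2$ and $3$, yields
$$\Delta^\gamma(T)\le C\sum_{j\ge0}\delta_j^2\,\mathbb E\sum_kN_{j,k}\Phi_{j,k}\le C\sum_{j\ge0}\delta_j^2\,G(W_j),$$
where $G(W):=\min\{W,T^{2/3}W^{1/3}\}$. The function $G$ is increasing and subadditive, and
$$W_j\le C\big(\delta_j^{-2\nu}+H^{1/s}\delta_j^{-2\nu-1/s}\big).$$

For $A>0$ and $2<r<6$, the terms $\delta_j^2G(A\delta_j^{-r})$ decay geometrically on both sides of $\delta_j=(A/T)^{1/r}$. Their sum is thus at most $C_rT(A/T)^{2/r}$. We apply this to the two parts of $W_j$.

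- The pair $(A,r)=(H^{1/s},2\nu+1/s)$ gives the second term of $\mathcal R(T)$. This part is absent when $H=0$.
- If $\nu>1$, the pair $(A,r)=(1,2\nu)$ gives $CT^{1-1/\nu}$. If $\nu=1$, the corresponding sum is $\sum_j\min\{1,(T\delta_j^2)^{2/3}\}\le C(1+\log T)$.

Adding the two parts gives $\Delta^\gamma(T)\le C\,\mathcal R(T)$. ∎

## Appendix G. Proof of Theorem 2

We use Assouad's method [15], together with a weak form of the Hellinger chain rule of [16]. The latter is proved in Appendix I.

**Lemma 5.** Let $\mathbb P$ and $\mathbb P'$ be laws of $(D_1,\dots,D_T)$, with conditional densities $f_t$ and $\tilde f_t$ given the past. Set $\mathsf h_t:=1-\int(f_t\tilde f_t)^{1/2}$. Then the total variation distance satisfies
$$\mathrm{TV}(\mathbb P,\mathbb P')\le\tfrac14+128\,\mathbb E_{\mathbb P}\sum_{t=1}^T\mathsf h_t .$$

The seed of a randomized policy may be included in the past, since it has the same law under both measures.

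*Shocks.* Take $f(x)=\frac\nu2(1-|x|)^{\nu-1}$ on $(-1,1)$. This density is symmetric and bounded by one. It gives mass at least $\frac12(\ell/2)^\nu\ge\ell^\nu/8$ to any subinterval of length $\ell$, so Assumption 2 holds. Moreover,
$$\int\big(\sqrt{f(x+z)}-\sqrt{f(x)}\big)^2dx\le C|z|^\nu\qquad\text{for all }z. \tag{8}$$
It suffices to check this for $|z|\le1/4$. Points within $2|z|$ of $\pm1$ contribute at most $C|z|^\nu$. The others contribute at most $Cz^2\int_{|z|}^1y^{\nu-3}dy\le C|z|^\nu$, since $\nu<2$.

*Curves.* By nondegeneracy, there is a closed interval $I\subset(0,1)$ of positive length on which $|g_0|\ge c$ and $2x+b_0/a_0\in(\mu^+,\mu^-)$. Set
$$K:=\max\big\{1,\lfloor(H^{2\nu}T)^{1/(2\nu s+1)}\rfloor\big\},\qquad\delta:=c_0(K/T)^{1/(2\nu)} .$$
Here $c_0$ is a small constant, and the constants $C$ below do not depend on it. For $T\ge C$ we have $K\le T$, so $\delta\le c_0$.

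Divide $I$ into $K$ intervals of length $\ell=|I|/K$, with centers $\bar x_1,\dots,\bar x_K$. Let $k(t)$ cycle through $1,\dots,K$, and set $\pi_t:=2\bar x_{k(t)}+b_0/a_0$. For $\omega\in\{-1,1\}^K$, define
$$g_\omega(p):=g_0(p)+\delta\ell\sum_k\omega_k\,\varphi\big((p-\bar x_k)/\ell\big).$$

If $H^{2\nu}T\ge1$, let $\varphi$ be a fixed smooth function supported in $(-\frac12,\frac12)$, with $\varphi'(0)=1$ and $|\varphi(z)|\le|z|$. Then $\|g_\omega-g_0\|_\beta\le C\delta K^s\le Cc_0H$. Otherwise $K=1$, and we take $\varphi(z)=z$, so that $g_\omega$ is affine.

In both cases, $g_\omega-g_0$ and its first two derivatives are at most $Cc_0$ in absolute value. For small $c_0$, it follows that $-C\le u_t''\le-\kappa$. For $k=k(t)$, we also have
$$u_t'(\bar x_k)=\omega_k\,\delta\,g_0(\bar x_k)/a_0 .$$
Thus Assumption 3 holds, and $c\delta\le|p_t^*-\bar x_k|\le C\delta$. Flipping $\omega_k$ moves $p_t^*$ to the other side of $\bar x_k$.

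*Information.* We show that the regret is at least $cT\delta^2$ for some $\omega$. We may assume that it is at most $T\delta^2$ for every $\omega$. Lemma 1 then gives
$$\mathbb E_\omega\sum_t(p_t-\bar x_{k(t)})^2\le CT\delta^2 .$$

Let $\omega^k$ denote $\omega$ with coordinate $k$ flipped. At a given price $p$, the difference $g_\omega-g_{\omega^k}$ can be nonzero only for the center nearest to $p$. Hence
$$\sum_k|g_\omega(p)-g_{\omega^k}(p)|^\nu\le\big(2\delta|p-\bar x_{k(t)}|\big)^\nu .$$
By Lemma 5, (8) and Jensen's inequality,
$$\sum_k\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^k})\le\frac K4+CT\delta^{2\nu}=\frac K4+Cc_0^{2\nu}K\le\frac K2,$$
once $c_0$ is small enough.

*Regret.* At least $T/(2K)$ days have $k(t)=k$. Let $E_k$ be the event that $p_t\ge\bar x_k$ on at least half of them. Under one of $\omega$ and $\omega^k$, the event $E_k$ forces a loss of at least $c\delta^2T/K$ on these days. Under the other, its complement does. The two probabilities sum to at least $1-\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^k})$.

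Summing over $k$ and averaging over $\omega$ shows that the average regret is at least $cT\delta^2$. By the choice of $K$,
$$T\delta^2\ge c\Big(T^{1-1/\nu}+T(H/T^s)^{2/(2\nu s+1)}\Big).$$
This proves the theorem for $\nu>1$.

For $\nu=1$, we also need the bound $c\log T$. Apply Theorem 3(ii), whose proof does not use the present theorem, with the curve $g_0$, uniform shocks on $[-1,1]$, and the constant DA price supplied by nondegeneracy. For small $\eta$, every model in $\mathcal N_\eta$ satisfies Assumptions 1–3. The larger of the two lower bounds is at least $c\,\mathcal R(T)$. ∎

## Appendix H. Proof of Theorem 3

Constants in this appendix may depend on the model and on the DA price sequence.

*Part (i).* The posted prices lie in a fixed bounded interval. During the first $\tau$ days, the estimates change at most $\sqrt\tau$ times. Between changes, $p_{t+1}-p_t=(\pi_{t+1}-\pi_t)/2$. Hence there is a constant $\ell>0$ such that $\sum_{t<\tau}|p_{t+1}-p_t|\ge16\ell\tau$ for all large $\tau$, on every sample path. It follows that $\sum_{t\le\tau}|p_t-x|\ge8\ell\tau$ for every $x$.

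Divide the price interval into finitely many bins of length at most $\ell$, and take $x$ in the most visited bin. At least $c\tau$ prices are farther than $4\ell$ from $x$. There are thus two bins, at distance at least $2\ell$, each visited at least $n=\lceil c'\tau\rceil$ times, for a constant $c'>0$.

Give each bin its own IID sequence of shocks. Let $\zeta$ be the largest distance, over all bins, from an endpoint of $[\underline\varepsilon,\overline\varepsilon]$ to the nearest of that bin's first $n$ shocks. By Assumption 2, $\mathbb E\zeta^2\le C/\tau^2$.

Comparing the two bins shows that the residuals under $\widehat a$ have range at least $\overline\varepsilon-\underline\varepsilon-2\zeta+2\ell|\widehat a-a|$. Under $a$, their range is at most $\overline\varepsilon-\underline\varepsilon$. Therefore $|\widehat a-a|\le\zeta/\ell$, and
$$\mathbb E(\widehat a-a)^2\le C/\tau^2 .$$

Consequently, $\widehat b$ has root mean square error at most $\sigma/\sqrt\tau+C/\tau$. The expected pricing loss is
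$$\frac a4\,\mathbb E\big(\widehat b/\widehat a-b/a\big)^2\le\frac{\sigma^2}{4a\tau}+O(\tau^{-3/2}).$$

For the contract, write $\alpha=\alpha_t$. We have $Q_t-g(p_t)=F^{-1}(X)+e$, where $|e|\le C|\widehat a-a|$ and $X$ is the $\lceil\tau\alpha\rceil$th smallest of $\tau$ independent uniform variables. Uniformly in $\alpha$,
$$\mathbb E(X-\alpha)^2=\alpha(1-\alpha)/\tau+O(\tau^{-2}),\qquad\mathbb E(X-\alpha)^4=O(\tau^{-2}).$$
The integral in (1) is at most
$$\int_\alpha^X\frac{z-\alpha}{f(F^{-1}(z))}\,dz+|X-\alpha||e|+Le^2 .$$
Since $1/(f\circ F^{-1})$ is bounded and uniformly continuous, the expectation of this bound is
$$\frac{\alpha(1-\alpha)}{2\tau f(F^{-1}(\alpha))}+o(1/\tau),$$
uniformly in $\alpha$. As $\tau/t\to1$, the expected loss on day $t$ is at most $(\Gamma_t+o(1))/t$.

For small $\eta$, the constants above can be chosen uniformly over $\mathcal N_\eta$. On that set, the variance and the function $1/(f\circ F^{-1})$ change by amounts that tend to zero uniformly as $\eta\downarrow0$. Summing over $t$, and using $\Gamma_t\ge\sigma^2/(4a)$, proves (i).

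*Part (ii).* Fix $\delta>0$. Let $\chi=(\chi_1,\dots,\chi_N)^\top$ be the orthonormal polynomials of degrees $1,\dots,N$ in $L^2(F)$, so that $\chi_1(x)=x/\sigma$. The functions $\mathbf 1\{x\le F^{-1}(\alpha)\}-\alpha$ have mean zero and form a relatively compact subset of $L^2(F)$. By Parseval's identity, we can choose $N$ so that
$$\Big\|\int_{\underline\varepsilon}^{F^{-1}(\alpha)}\chi f\Big\|^2\ge\alpha(1-\alpha)-\delta\qquad\text{for all }\alpha\in(0,1).$$

Consider the densities $f_\vartheta:=(1+\vartheta^\top\chi)f$ for $\vartheta\in[-\rho,\rho]^N$, with distribution functions $F_\vartheta$. For small $\rho$, they define models in $\mathcal N_\eta$. Their Fisher information $\mathcal I(\vartheta)$ tends uniformly to the identity as $\rho\downarrow0$. Give $\vartheta$ a smooth prior that vanishes on the boundary of the cube, and whose Fisher information has finite trace $J$.

With $a$ and $b$ fixed, the decisions on day $t$ are possibly randomized functions of $t-1$ IID draws from $f_\vartheta$. For any estimator $\widehat\psi$ of a continuously differentiable function $\psi(\vartheta)$, and any unit vector $v$, the van Trees inequality [17] states that
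$$\mathbb E\big(\widehat\psi-\psi(\vartheta)\big)^2\ge\frac{\big(\mathbb E\,v^\top\nabla\psi(\vartheta)\big)^2}{(t-1)\,\mathbb E\,v^\top\mathcal I(\vartheta)v+J}. \tag{9}$$
We apply (9) twice, with $v$ parallel to $\nabla\psi(0)$. Below, $o(1)$ refers to $\rho\downarrow0$ and is uniform in $t$ and $\vartheta$.

The pricing loss is $a(p_t-\psi)^2$, where $\psi=\frac12\big(\pi_t-(b+\sigma\vartheta_1)/a\big)$. Here $\|\nabla\psi\|=\sigma/(2a)$.

The contracting loss is $(\mu^--\mu^+)\int_\psi^Y(F_\vartheta-\alpha_t)$, where $Y=Q_t-ap_t-b$ and $\psi=F_\vartheta^{-1}(\alpha_t)$. Implicit differentiation gives
$$\nabla\psi(\vartheta)=-\frac1{f_\vartheta(\psi)}\int_{\underline\varepsilon}^\psi\chi f=\nabla\psi(0)+o(1).$$
Let $\widetilde Y$ be the projection of $Y$ onto the interval of possible values of $\psi$, which has length $O(\rho)$. Projection does not increase the loss. The loss is therefore at least
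$$\tfrac12(\mu^--\mu^+)\big(f(F^{-1}(\alpha_t))-o(1)\big)(\widetilde Y-\psi)^2 .$$

By (9), the Bayes loss of any policy on day $t$ is at least $(\Gamma_t-C\delta-o(1))/(t+J)$. The numbers $\Gamma_t$ are bounded above and bounded away from zero. Summing over $t$, and letting $T\to\infty$, then $\rho\downarrow0$, then $\delta\downarrow0$, proves (ii). ∎

## Appendix I. Proof of Lemma 5

Let $\tau$ be the first day $t$ with $\sum_{i\le t}\mathsf h_i>1/128$. The event $\{\tau\le t\}$ is determined before $D_t$ is drawn. Let $\mathbb P''$ be the law that uses $\tilde f_t$ for $t<\tau$, and $f_t$ for $t\ge\tau$.

For the pair $(\mathbb P,\mathbb P'')$, the conditional Hellinger terms sum to at most $1/128$ along every path. If the remaining terms sum to at most $r\le1$ along every continuation of a history, then the conditional Hellinger affinity is at least $1-r$. This follows by backward induction from the inequality $(1-\mathsf h)(1-r+\mathsf h)\ge1-r$, valid for $0\le\mathsf h\le r$.

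The affinity of $\mathbb P$ and $\mathbb P''$ is therefore at least $127/128$, and
$$\mathrm{TV}(\mathbb P,\mathbb P'')\le\sqrt{1-(127/128)^2}\le\tfrac18 .$$
The laws $\mathbb P''$ and $\mathbb P'$ agree on $\{\tau>T\}$. Hence, by Markov's inequality,
$$\mathrm{TV}(\mathbb P'',\mathbb P')\le\mathbb P''\{\tau\le T\}\le\tfrac18+\mathbb P\{\tau\le T\}\le\tfrac18+128\,\mathbb E_{\mathbb P}\sum_{t=1}^T\mathsf h_t .$$
The triangle inequality completes the proof. ∎
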